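\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\Hn}{\mathcal H^{n-1}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dep}{\mathsf d}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title[Facets of small crystals]{Facets of small crystals and the isoperimetric profile\\ of a position-dependent surface tension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K(x)$ be a field of Wulff shapes on a closed manifold of dimension $n\ge3$. The shapes need be neither smooth nor polyhedral, but they and their facets are assumed to vary smoothly with $x$. When $n=3$, and for polytopes in every dimension, we prove that the least surface energy at small volume $v$ is
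$$n\big(\min|K|\big)^{1/n}v^{\frac{n-1}n}+\kappa v+o(v),$$
and we determine $\kappa$. Each facet contributes a term which is positive exactly where its field of hyperplanes violates the Frobenius condition. For $n=3$ this term is given by the halfspace depth of the facet, and we find the curved surface that replaces the facet. For a circular facet it is a hemisphere of Pansu's bubble.

In the other direction, in every dimension and for general convex shapes, a facet whose hyperplanes are integrable survives exactly at small volume, away from its relative boundary. In particular this holds in $\R^n$ for every constant surface tension and every locally bounded coercive potential. For polytopes with integrable facets, small minimizers are curvilinear polyhedra. This extends a theorem of Figalli and Zhang.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A crystal is recognized by its facets. In the continuum theory they come from the surface tension. Let $K\subset\R^n$ be a convex body with the origin in its interior, and let $f(\nu)=\max_{z\in K}z\cdot\nu$. Every set $E$ of finite perimeter and finite volume satisfies the Wulff inequality
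$$\F(E):=\int_{\partial^*E}f(\nu_E)\,d\Hn\ \ge\ n|K|^{\frac1n}|E|^{\frac{n-1}n},$$
with equality only for homothetic copies of the \emph{Wulff shape} $K$. A \emph{facet} of $K$ is a face $F$ of dimension $n-1$, and $F^\circ$ denotes its relative interior.

One would like to know which perturbations of this problem preserve the facets. Figalli and Maggi \cite{FM} added a potential energy $\int_Eg$ and proved that small minimizers are uniformly close to a copy of $K$. They also showed that, for a polygon $K$, these minimizers are polygons with sides parallel to those of $K$. Figalli and Zhang \cite{FZ} proved the same for polytopes in every dimension, together with a linear stability inequality; see also \cite{DM}. In dimension $n\ge3$ these results do not decide whether facets survive when $K$ has both flat and rounded parts, as crystals at positive temperature do. For such tensions, the local minimality of flat films and lamellae is studied in \cite{Bo,Fi}.

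At volume $v$ the potential energy has size $v$. A second perturbation has exactly the same size: the surface tension may change from point to point, as it does when the lattice is strained or carries a continuous distribution of dislocations \cite{BBS}. For smooth elliptic tensions on a manifold, small minimizers are smooth perturbations of a Wulff shape \cite{DRN}. In the Riemannian case the isoperimetric profile is Euclidean to leading order \cite{BM}, and the first correction has size $v^{(n+1)/n}$ and is given by the scalar curvature \cite{Dr,Na}. We show that facets produce a larger correction, of size $v$. Both this correction and the survival of the facets are governed by the Frobenius condition.

\medskip
Let $M$ be a closed manifold of dimension $n\ge3$ with a smooth positive volume. We only use charts in which the volume is Lebesgue measure. For each $x$ let $K(x)\subset T_xM$ be a convex body with the origin in its interior. We assume throughout:
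\begin{itemize}
\item[(A)] In a chart around each $x_0$ there is a map $\Phi(x,z)$, $z\in K(x_0)$, with $\Phi(x_0,z)=z$ and $\Phi(x,K(x_0))=K(x)$. It is smooth in $x$, and it is Lipschitz in $(x,z)$ together with its $x$-derivatives. If $F$ is a facet of $K(x_0)$, then $\Phi(x,F)$ is a facet of $K(x)$.
\end{itemize}
This covers any fixed convex body transported by a smooth frame, polytopes of constant combinatorial type with smoothly moving vertices, and smooth Finsler metrics. We set
$$f(x,\nu)=\max_{z\in K(x)}z\cdot \nu,\qquad \F(E)=\int_{\partial^*E}f(x,\nu_E)\,d\Hn ,$$
and, for a bounded Borel function $g$, we consider
\begin{equation}\label{problem}
I(v)=\min\Big\{\F(E)+\int_Eg\ :\ E\subset M,\ |E|=v\Big\}.
\end{equation}
Let $K_{\min}=\min_M|K(x)|$, and let $M_0$ be the set where this minimum is attained. We say that minimizers $\hat E_k$ of volumes $v_k\to0$ \emph{concentrate at $x_0$} if there are points $x_k\to x_0$ such that, in a chart and up to null sets,
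\begin{equation}\label{blow}
(1-o(1))K(x_0)\subset E_k:=\frac{\hat E_k-x_k}{r_k}\subset(1+o(1))K(x_0),\qquad r_k^n=\frac{v_k}{|K(x_k)|}.
\end{equation}
Every sequence of minimizers with vanishing volume has a subsequence that concentrates at a point of $M_0$ (Lemma~\ref{concentration}).

By (A), a facet $F$ of $K(x_0)$ determines a smooth $1$-form $\alpha_F$ near $x_0$, through the condition $\alpha_F(x)=1$ on $\Phi(x,F)$. Let $\sigma=\Hn/|\alpha_F(x_0)|$ on $F$, so that the cone over $F$ has volume $\sigma(F)/n$. We define the \emph{cost} of $F$ as
\begin{equation}\label{cost}
c_F=\sup\Big\{\frac12\int_Fd\alpha_F\big(w(y),y\big)\,d\sigma(y)\ :\ y+w(y)\in F\text{ a.e.},\ \ \dv(w\chi_F)=0\Big\}.
\end{equation}
Here $d\alpha_F$ is evaluated at $x_0$, and the divergence is taken distributionally in the hyperplane of $F$. The cost is nonnegative, and it vanishes if and only if $\alpha_F\wedge d\alpha_F=0$ at $x_0$ (Lemma~\ref{approx}). With $b(x)=\int_{K(x)}y\,dy$, put
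$$\kappa(x)=g(x)+\frac1{|K(x)|}\Big(\dv b(x)+\sum_{F\text{ facet of }K(x)}c_F\Big).$$
Our main theorem uses one more condition:
\begin{itemize}
\item[(B)] For $x\in M_0$, the relative interiors of the faces of $K(x)$ of dimensions $2,\dots,n-2$ cover an $\Hn$-null set.
\end{itemize}
It is empty when $n=3$, and it holds in every dimension for polytopes and for strictly convex bodies.

\begin{thm}\label{main}
Assume {\rm(A)} and {\rm(B)}, and let $g$ be continuous. Then $\kappa$ attains its minimum on $M_0$, and
$$I(v)=nK_{\min}^{1/n}\,v^{\frac{n-1}n}+\Big(\min_{M_0}\kappa\Big)v+o(v)\qquad\text{as }v\to0 .$$
Minimizers can concentrate only at minimum points of $\kappa|_{M_0}$.
\end{thm}

Without (B) our proof gives only the lower bound. In the physical dimension the cost can be computed. The \emph{halfspace depth} $\dep_F(y)$ of a point $y\in F$ is the least $\sigma$-area of a \emph{cap} at $y$, that is, of a part of $F$ cut off by a line through $y$; see \cite{Tu,BL}.

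\begin{thm}\label{depth}
Assume {\rm(A)}, let $n=3$, and write $\alpha_F\wedge d\alpha_F=\theta_F\,dx_1\wedge dx_2\wedge dx_3$ at $x_0$. Then
$$c_F=\frac{|\theta_F|}2\int_F\dep_F\,d\sigma .$$
If $F$ is centrally symmetric, then $c_F=|\theta_F|\,\sigma(F)^2/16$.
\end{thm}

For example, let $\alpha_1,\alpha_2,\alpha_3$ be a coframe with volume $\alpha_1\wedge\alpha_2\wedge\alpha_3$, let $K(x)$ be the cube $\{\max_i|\alpha_i|\le1\}$, and let $g=0$. If $\alpha_i\wedge d\alpha_i=\theta_i\,\alpha_1\wedge\alpha_2\wedge\alpha_3$, then
$$I(v)=6v^{2/3}+\frac14\min_M\big(|\theta_1|+|\theta_2|+|\theta_3|\big)\,v+o(v).$$
In crystallographic terms, $\theta_F$ is the density of screw dislocations crossing the facet.

Next we describe what becomes of the facet. Suppose that minimizers concentrate at $x_0$, and let $F$ be a facet of $K(x_0)$. Choose linear maps $L_k\to{\rm Id}$ of determinant one with $\alpha_F(x_k)\circ L_k=\alpha_F(x_0)$, and define the magnified radial function
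\begin{equation}\label{height}
u_k(y)=r_k^{-1}\,\mathcal H^1\big(\{\rho>0:\rho L_ky\in E_k\}\big),\qquad y\in F.
\end{equation}
Let $\omega=\omega_F$ be the $1$-form on $F$ whose value at $y$ is the derivative of $\alpha_F$ at $x_0$ in the direction $y$. Its differential is the restriction of $d\alpha_F(x_0)$. For $u\in BV_{\rm loc}(F^\circ)$ we consider the measure $P=-Du-\omega\,\sigma$ and set
$$\mathscr J(u)=\int_{F^\circ}\max_{z\in F}\frac{dP}{d|P|}(z-y)\,d|P|(y).$$
Up to a volume term, a boundary term and a constant, this is the sub-Finsler area of the graph of $u$ for the distribution $du+\omega=0$.

When $n=3$, identify the plane of $F$ with $\R^2$ so that $\sigma$ is Lebesgue measure and $d\omega=|\theta_F|\,dy_1\wedge dy_2$. For a.e.\ $y$ there is a unique minimal cap at $y$, and $y$ is the midpoint of its chord. Let $p$ be the first endpoint, in clockwise order, of the arc of $\partial F$ that bounds this cap. Let $\Gamma_y$ be the image of that arc under the homothety of center $p$ and ratio $1/2$. It joins $y$ to $p$, and we denote its outer unit normal by $n_y$.

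\begin{thm}\label{profile}
Assume {\rm(A)} and {\rm(B)}, and let $g$ be continuous. Up to a subsequence and to additive constants, $u_k$ converges in $L^1_{\rm loc}(F^\circ)$ to a minimizer $u$ of $\mathscr J$, and $\mathscr J(u)=c_F$. If $n=3$, the minimizer is unique up to a constant, and it is given by
\begin{equation}\label{steps}
-Du-\omega\,\sigma=|\theta_F|\int_F\big(n_y\,\mathcal H^1\llcorner\Gamma_y\big)\,dy\qquad\text{in }F^\circ.
\end{equation}
\end{thm}

Formula \eqref{steps} is an equilibrium version of the picture of Burton, Cabrera and Frank \cite{BCF}, in which a step leaves each screw dislocation. Here the step runs to the edge of the facet along a copy of $\partial F$ of half the size. For a disc, the resulting surface is a hemisphere of Pansu's bubble in the Heisenberg group \cite{Pa}. Analogues of that bubble for other planar norms are studied in \cite{FMRS,PR}.

When the Frobenius condition holds, the facet survives exactly. Condition (B) is not needed for this.

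\begin{thm}\label{facet}
Assume {\rm(A)}, and let $g$ be bounded. Suppose that minimizers $\hat E_k$ concentrate at $x_0$, and let $F$ be a facet of $K(x_0)$ with $\alpha_F\wedge d\alpha_F=0$ near $x_0$. Write $\alpha_F=\mu\,d\varphi$ with $\mu>0$. Then every compact subset of $F^\circ$ has a neighborhood $N\subset\R^n$ such that, for large $k$ and suitable $t_k$,
$$\hat E_k\subset\{\varphi<t_k\},\qquad\text{with equality inside }x_k+r_kN .$$
\end{thm}

The proof also applies to the problem of Figalli and Maggi. For a constant tension on $\R^n$, call a set $E$ with $|E|=|K|$ an \emph{$(\epsilon,n+1)$-minimizer} if $\F(E)\le\F(G)+\epsilon|E\Delta G|$ whenever $|G|=|E|$ and $G\subset E+(n+1)K$.

\begin{cor}\label{flat}
Let $K\subset\R^n$, $n\ge3$, be any Wulff shape, and let $F$ be a facet of $K$. Every compact subset of $F^\circ$ has a neighborhood $N$ such that, for small $\epsilon$, each $(\epsilon,n+1)$-minimizer coincides in $N$, after a translation, with a half-space parallel to $F$. This applies to the rescaled small-mass minimizers of $\F(E)+\int_Eg$ when $g\ge0$ is locally bounded and tends to infinity at infinity.
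\end{cor}

For polytopes, the edges survive as well.

\begin{thm}\label{poly}
Assume {\rm(A)}, and let $g$ be bounded. Suppose that every $K(x)$ is a polytope and that $\alpha_F\wedge d\alpha_F\equiv0$ for all facets. Then every minimizer of \eqref{problem} with sufficiently small volume is a curvilinear polyhedron. Namely, inside a small ball containing it, it equals $\bigcap_F\{\varphi_F<t_F\}$, where $\alpha_F=\mu_F\,d\varphi_F$ and $\mu_F>0$.
\end{thm}

In the homogeneous case the alternative is exact. Let $M$ be a compact quotient of a Lie group by a lattice, let $K(x)$ be a left-invariant field of polytopes, and let $g=0$. With the Haar volume, $\dv b=0$. Hence three conditions are equivalent: every facet is parallel to a subalgebra; small minimizers are curvilinear polyhedra as above; and $I(v)$ has no term of order $v$. Indeed, by Stokes' theorem no $C^1$ hypersurface is tangent to $\ker\alpha_F$ on an open set where $\alpha_F\wedge d\alpha_F\ne0$.

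\medskip
Our lower bound starts from Gromov's proof of the Wulff inequality \cite{MS}, in the form with the Brenier map used in \cite{FMP}. The transport map turns out to be uniformly close to the projection onto $K$, and this leaves room to add a circulation along each facet. For the upper bound we use duality, as in the theory of crystalline curvature \cite{BNP}, and we show that a circulation on $\partial K$ cannot leave a face. Truncating a minimizer above a facet, and calibrating it with a field that maps faces to faces, are ideas from \cite{FZ}. We combine them with a one-sided flatness lemma, and in particular we obtain a new proof of the polyhedrality theorem of \cite{FZ}.

Section 2 contains the blow-up and some preliminary computations. Theorem~\ref{main} is proved in Section 3, Theorems~\ref{depth} and~\ref{profile} in Section 4, and the rigidity results in Section 5. Two technical lemmas are postponed to the appendix.

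\section{Blow-up of small minimizers}

The letters $C$ and $c$ stand for positive constants that do not depend on $k$ and may change from line to line. For sets of finite perimeter we follow \cite{Ma}, and $\operatorname{Per}(E;U)$ is the Euclidean perimeter of $E$ in $U$. Once $x_0$, $x_k$ and $r_k$ are fixed, we write $K=K(x_0)$ and $K_k=K(x_k)$, and $\F_k$ is the energy with tension $f(x_k+r_ky,\nu)$. Thus $|E_k|=|K_k|$ and $\F(\hat E_k)=r_k^{n-1}\F_k(E_k)$, while the rescaled potential is bounded by $Cr_k$.

\begin{lem}\label{concentration}
Every sequence of minimizers with volumes $v_k\to0$ has a subsequence that concentrates at a point of $M_0$.
\end{lem}

\begin{proof}
The argument is standard; compare \cite{BM,FM}. Testing with a small Wulff shape gives $\F(\hat E_k)\le nK_{\min}^{1/n}v_k^{(n-1)/n}+Cv_k$. Let $\rho=v_k^{1/(2n)}$, and cover $M$ by balls with bounded overlap and radii in $[\rho,2\rho]$. By averaging we choose the radii so that the spheres meet $\hat E_k$ in total area at most $Cv_k/\rho$. They cut $\hat E_k$ into pieces $E^j$, each contained in a ball of center $x^j$. Freezing the tension in each ball and using the Wulff inequality, we get
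$$\sum_jn|K(x^j)|^{\frac1n}|E^j|^{\frac{n-1}n}\le(1+o(1))\sum_j\F(E^j)\le(1+o(1))\,nK_{\min}^{1/n}v_k^{\frac{n-1}n}.$$
So one piece has volume $(1-o(1))v_k$, its center approaches $M_0$, and its Wulff deficit tends to zero. By \cite{FMP} we can choose $x_k\to x_0\in M_0$ so that $|E_k\Delta K|\to0$, the sets being viewed in the rescaled manifold.

Fix a compactly supported vector field equal to $y$ near $K$. Suppose that $|G\Delta E_k|$ is small and $\F_k(G)\le\F_k(E_k)$. Flowing $G$ for a time $O(|G\Delta E_k|)$ restores its volume, and it changes the total energy by the same order. Hence $\F_k(E_k)\le\F_k(G)+C|G\Delta E_k|$ whenever $|G\Delta E_k|$ is small. Since $f$ is comparable to $|\nu|$, this gives uniform density estimates for $E_k$ and its complement, as in \cite[Theorem 21.11]{Ma}. They improve the $L^1$ convergence to \eqref{blow}.
\end{proof}

\begin{lem}\label{almostmin}
Suppose that minimizers concentrate at $x_0$. Then $\F_k(E_k)\le n|K_k|+Cr_k$. Moreover, for every $\eta>0$ there is $\delta>0$ such that, for large $k$,
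\begin{equation}\label{min}
\F_k(E_k)\le\F_k(G)+(n-1)(|E_k|-|G|)+\eta|E_k\Delta G|
\end{equation}
for all $G\subset2K$ with $|E_k\Delta G|\le\delta$.
\end{lem}

\begin{proof}
The first bound follows by comparison with $K_k$. To prove \eqref{min} we may assume $\F_k(G)\le\F_k(E_k)+n\delta$. Together with the Wulff inequality, this gives $\F_k(G)=n|K|+O(\delta)+o(1)$. We compare $E_k$ with $\lambda G$, where $\lambda^n=|E_k|/|G|$. We have $|G\Delta\lambda G|\le C|\lambda-1|\le C|E_k\Delta G|$, and
$$\F_k(\lambda G)\le\lambda^{n-1}\F_k(G)+Cr_k|\lambda-1|=\F_k(G)+\big(n-1+O(\delta)+o(1)\big)(|E_k|-|G|).$$
The potential energies of $E_k$ and $\lambda G$ differ by at most $Cr_k|E_k\Delta G|$.
\end{proof}

Let $B(y,z)=D_x\Phi(x_0,z)\,y$, and let $K^\nu=\{z\in K:z\cdot\nu=f(x_0,\nu)\}$. We extend $\sigma$ to all of $\partial K$ by $\sigma=(y\cdot\nu)\,\Hn\llcorner\partial K$, where $\nu$ is the outer normal of $K$.

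\begin{lem}\label{B}
The function $z\mapsto\nu\cdot B(y,z)$ is affine on $K^\nu$. If $y$ and $y+w$ belong to a facet $F$, then $\alpha_F\big(B(y,y+w)-B(y,y)\big)=-\omega_F(y)(w)$. Finally,
$$\int_{\partial K}\nu\cdot B(y,y)\,d\Hn=\dv b(x_0).$$
\end{lem}

\begin{proof}
Let $z=\lambda z_1+(1-\lambda)z_2$ with $z_i\in K^\nu$, and write $\Phi_t=\Phi(x_0+ty,\cdot)$. By convexity, $\lambda\Phi_t(z_1)+(1-\lambda)\Phi_t(z_2)=\Phi_t(z')$ for some $z'\in K$, and $z'\to z$ as $t\to0$. Since $\nu\cdot z'\le\nu\cdot z$,
$$t\,\nu\cdot\big(\lambda B(y,z_1)+(1-\lambda)B(y,z_2)\big)\le t\,\nu\cdot B(y,z)+o(t).$$
This holds for both signs of $t$, which proves the first claim. The second follows by differentiating $\alpha_F(x)(\Phi(x,z))=1$, $z\in F$, in the direction $y$. For the third, the area formula and the divergence theorem give $\partial_jb_j(x_0)=\int_{\partial K}y_j\,\partial_{x_j}\Phi(x_0,y)\cdot\nu\,d\Hn$, and we sum over $j$.
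\end{proof}

Let $\mathcal W(F)$ be the set of smooth fields $w$, tangent to $F$ and compactly supported in $F^\circ$, such that $y+w(y)\in F^\circ$ on $F^\circ$. The usual dual description of a convex function of a measure reads
\begin{equation}\label{dual}
\mathscr J(u)=\sup_{w\in\mathcal W(F)}\int_F\big(u\dv w-\omega(w)\big)\,d\sigma .
\end{equation}

\begin{lem}\label{approx}
The functional in \eqref{cost} equals $-\int_F\omega(w)\,d\sigma$. Every field $w$ admissible in \eqref{cost} is a limit of divergence-free fields in $\mathcal W(F)$, in $L^1$ and at every interior point where $w$ is continuous. In particular $\mathscr J\ge c_F$. Moreover, $c_F>0$ if and only if $\alpha_F\wedge d\alpha_F\ne0$ at $x_0$.
\end{lem}

\begin{proof}
The form $\omega-\frac12d\alpha_F(y,\cdot)$ is closed on $F$, and this gives the first claim. Fix $y_0\in F^\circ$ and $\lambda<1$. The field $w_\lambda(y)=\lambda w(y_0+(y-y_0)/\lambda)$ is supported in $F_\lambda=y_0+\lambda(F-y_0)$, where it satisfies $y+w_\lambda(y)\in F_\lambda$. Mollifying it with an even kernel of radius much smaller than $1-\lambda$ gives the approximation. Then \eqref{dual} yields $\mathscr J\ge c_F$.

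Since $\int w\,d\sigma=0$, we may replace $y$ by $y-y_0$ in the second slot of $d\alpha_F$. So $c_F=0$ if $d\alpha_F$ vanishes on $\ker\alpha_F$. Otherwise take $e,e'\in\ker\alpha_F$ with $d\alpha_F(e,e')>0$ and a small bump function $\psi\ge0$. The field $w=(\partial_e\psi)e'-(\partial_{e'}\psi)e$ gives the value $d\alpha_F(e,e')\int\psi\,d\sigma>0$.
\end{proof}

\section{Proof of Theorem~\ref{main}}

In the first two subsections we consider minimizers that concentrate at $x_0$.

\subsection{The transport map}
Let $\pi:\R^n\to K$ be the nearest point projection.

\begin{lem}\label{transport}
There are smooth maps $T_k:\R^n\to K_k$ such that $T_k\to\pi$ locally uniformly and $\int_{E_k}\dv T_k\ge n|K_k|-r_k^2$.
\end{lem}

\begin{proof}
By Brenier's theorem \cite{Br}, there is a convex function $\phi_k$ on $\R^n$, with $\phi_k(0)=0$ and $\partial\phi_k\subset K_k$, whose gradient pushes $\chi_{E_k}dy$ to $\chi_{K_k}dy$. Its pointwise Hessian has determinant one a.e.\ in $E_k$. Hence $\Delta\phi_k\ge n\chi_{E_k}$ as measures, by the arithmetic-geometric mean inequality.

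Any limit $\phi$ of a subsequence satisfies $\partial\phi\subset K$, and $\nabla\phi$ pushes $\chi_Kdy$ to itself. By uniqueness in Brenier's theorem, $\nabla\phi$ is the identity in the interior of $K$. If $z\in\partial\phi(y)$, monotonicity gives $(z-y')\cdot(y-y')\ge0$ for all $y'\in K$. Take $y'=z+t(z'-z)$ with $z'\in K$, and let $t\downarrow0$. We obtain $(z'-z)\cdot(y-z)\le0$, that is, $z=\pi(y)$.

The limit subdifferential is therefore single-valued and continuous, so $\partial\phi_k\to\pi$ locally uniformly. We let $T_k$ be a mollification of $\nabla\phi_k$ at a sufficiently small scale.
\end{proof}

\subsection{The lower bound}
Take finitely many facets $F$ of $K$ and fields $w_F\in\mathcal W(F)$. Let $u_{F,k}$ be the functions \eqref{height}. We claim that
\begin{equation}\label{lower}
\frac{\F_k(E_k)-n|K_k|}{r_k}\ge\dv b(x_0)+\sum_F\int_F\big(u_{F,k}\dv w_F-\omega_F(w_F)\big)\,d\sigma-o(1).
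\end{equation}

Let $0\le\zeta\le1$ be a cutoff function, equal to $1$ near $\rho=1$ and supported in a short interval. On the cone over $F$ we define
$$W(\rho y)=\zeta(\rho)\rho^{2-n}w_F(y)\quad(y\in F),\qquad W_k=L_kW\circ L_k^{-1},$$
and we add these fields over the chosen facets. Their supports are disjoint for large $k$. Lebesgue measure on the cone is $\rho^{n-1}d\rho\,d\sigma$, and $\dv W=\zeta(\rho)\rho^{1-n}\dv w_F$. By \eqref{blow}, and since $\int_F\dv w_F\,d\sigma=0$,
\begin{equation}\label{divW}
\int_{E_k}\dv W_k=r_k\sum_F\int_Fu_{F,k}\dv w_F\,d\sigma .
\end{equation}

The key point is that $T_k+W_k$ takes values in $K_k$. The segments $[y,y+w_F(y)]$, $y\in\operatorname{supp}w_F$, lie in a compact subset of $F^\circ$. By (A), this subset has a fixed neighborhood in which $K_k$ coincides with $\{\alpha_F(x_k)\le1\}$ for large $k$. If the support of $\zeta$ is short enough, Lemma~\ref{transport} shows that $T_k+W_k$ lies in that neighborhood on the corresponding part of the support of $W_k$. There $\alpha_F(x_k)(T_k+W_k)=\alpha_F(x_k)(T_k)\le1$, as required.

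Write $T_k+W_k=\Phi(x_k,z_k)$ with $z_k(y)\in K$. Then $z_k\to\pi+W$ uniformly on $2K$. The vector $\Phi(x_k+r_ky,z_k(y))$ belongs to $K(x_k+r_ky)$, and uniformly on $2K$ it equals
$$T_k+W_k+r_kB(y,\pi+W)+o(r_k).$$
Since the perimeters of $E_k$ are bounded,
$$\F_k(E_k)\ge\int_{E_k}\dv(T_k+W_k)+r_k\int_{\partial^*E_k}B(y,\pi+W)\cdot\nu\,d\Hn-o(r_k).$$
The field $B(y,\pi+W)$ is Lipschitz and $E_k\to K$ in $L^1$. By the divergence theorem and Lemma~\ref{B}, the last integral converges to
$$\int_{\partial K}B(y,y+W)\cdot\nu\,d\Hn=\dv b(x_0)-\sum_F\int_F\omega_F(w_F)\,d\sigma .$$
With Lemma~\ref{transport} and \eqref{divW}, this proves \eqref{lower}.

Choosing the $w_F$ divergence-free and almost optimal, and taking more and more facets, we obtain
\begin{equation}\label{liminf}
\liminf_{k\to\infty}\frac{\F_k(E_k)-n|K_k|}{r_k}\ge\dv b(x_0)+\sum_Fc_F .
\end{equation}

\subsection{The upper bound}
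Now let $x_0$ be any point of $M_0$, and let $\F^r$ be the energy with tension $f(x_0+ry,\nu)$. For a smooth field $U$ on $\R^n$, consider $G_r=\lambda_r({\rm Id}+rU)(K)$, where $\lambda_r$ is chosen so that $|G_r|=|K|$. We prove that
\begin{equation}\label{upper}
\inf_U\ \lim_{r\downarrow0}\frac{\F^r(G_r)-n|K|}r\le\dv b(x_0)+\sum_Fc_F .
\end{equation}

The map ${\rm Id}+rU$ transforms the vector area element $\nu\,d\Hn$ into $(\nu+rq+O(r^2))\,d\Hn$, with $q=(\dv U)\nu-DU^T\nu$. Also,
$$f(x_0+ry,\nu+rq)=f(x_0,\nu)+r\max_{z\in K^\nu}\big(q\cdot z+\nu\cdot B(y,z)\big)+o(r),$$
with bounded difference quotients. The dilation $\lambda_r$ contributes $-(n-1)\int_{\partial K}U\cdot\nu\,d\Hn$ to the limit in \eqref{upper}. This cancels $\int_{\partial K}q\cdot y\,d\Hn$, because $(\dv U)y-DU\,y-(n-1)U$ is divergence-free. Writing $z=y+w$, and noting that $w\cdot\nu=0$, we find that the limit equals
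$$\max_{w\in\mathcal A}\int_{\partial K}\nu\cdot\big(B(y,y+w)-DU\,w\big)\,d\Hn,\qquad\mathcal A=\{w:\ y+w(y)\in K^{\nu(y)}\text{ a.e.}\}.$$
The set $\mathcal A$ is convex and weakly compact in $L^2(\partial K)$. By Lemma~\ref{B} the functional is affine and continuous in $w$, and it is affine in $U$. The minimax theorem \cite{Si} gives a field $w\in\mathcal A$ such that the left-hand side of \eqref{upper} is
\begin{equation}\label{value}
\int_{\partial K}\nu\cdot B(y,y+w)\,d\Hn,
\end{equation}
and such that $\int_{\partial K}\nu\cdot DU\,w\,d\Hn=0$ for every $U$. Taking $U(y)=\phi(y)y$ with $\phi$ scalar, we get $\dv(w\sigma)=0$ in $\R^n$. The next lemma shows that such a field circulates inside single faces.

\begin{lem}\label{faces}
Let $K$ satisfy {\rm(B)}. Let $w$ be a Borel field on $\partial K$ with $y+w(y)\in K$ and $\dv(w\sigma)=0$. Then $w=0$ a.e.\ outside the facets, and its restriction to each facet is admissible in \eqref{cost}.
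\end{lem}

\begin{proof}
The measure $\sigma$ is a stationary solution of the continuity equation with velocity $w$. By the superposition principle \cite[Theorem 8.2.1]{AGS}, there is a finite measure $\Pi$ on Lipschitz curves $\gamma:[0,1]\to\partial K$ with $\dot\gamma=w(\gamma)$ a.e., such that $\gamma(t)$ has law $\sigma$ for every $t$. Since $(e^t\gamma)'\in e^tK$,
$$\gamma(t)\in e^{s-t}\gamma(s)+(1-e^{s-t})K\qquad\text{for }s<t.$$
Let $S(y)$ be the smallest face of $K$ containing $y$. This is a Borel function of $y$, because the relation $z\in S(y)$ is $\sigma$-compact. The inclusion above shows that $S(\gamma(s))\subset S(\gamma(t))$. As $\dim S(\gamma(0))$ and $\dim S(\gamma(1))$ have the same law, $S(\gamma(t))$ is constant for $\Pi$-a.e.\ curve.

Consequently $w(y)$ is parallel to $S(y)$ for a.e.\ $y$. Moreover, for bounded Borel $h$ and smooth $\phi$,
$$\int h(S(y))\,\nabla\phi\cdot w\,d\sigma=\int\Big[h(S(\gamma(t)))\,\phi(\gamma(t))\Big]_{t=0}^{t=1}d\Pi=0 .$$
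Disintegrate $\sigma$ with respect to $S$. We get $\dv(w\sigma_S)=0$ for a.e.\ face $S$, and in particular for every facet. If $S$ is a point, then $w=0$ on $S$. If $S$ is a segment, then $w\sigma_S$ is a compactly supported measure on a line with zero derivative, so it vanishes. The remaining faces are negligible by (B).
\end{proof}

By Lemmas~\ref{faces}, \ref{B} and~\ref{approx}, the quantity \eqref{value} equals $\dv b(x_0)-\sum_F\int_F\omega_F(w)\,d\sigma$, which is at most $\dv b(x_0)+\sum_Fc_F$. This proves \eqref{upper}. The series converges, since Lemma~\ref{B} gives $c_F\le C\,\Hn(F)$.

\subsection{Conclusion}
Let $e(v)=\big(I(v)-nK_{\min}^{1/n}v^{(n-1)/n}\big)/v$. Testing \eqref{problem} with $x_0+rG_r$ and using \eqref{upper}, we get $\limsup_{v\to0}e(v)\le\kappa(x_0)$ for every $x_0\in M_0$. On the other hand, suppose that minimizers concentrate at $x_0$. Then $x_0\in M_0$ by Lemma~\ref{concentration}. Since $|K_k|\ge K_{\min}$,
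$$e(v_k)\ge\frac{\F_k(E_k)-n|K_k|}{r_k|K_k|}+g(x_0)-o(1),$$
and \eqref{liminf} gives $\liminf e(v_k)\ge\kappa(x_0)$. Every sequence of volumes tending to zero has a subsequence of this kind, so Theorem~\ref{main} follows. We have also shown that, for concentrating minimizers,
\begin{equation}\label{limit}
\lim_{k\to\infty}\frac{\F_k(E_k)-n|K_k|}{r_k}=\dv b(x_0)+\sum_Fc_F .
\end{equation}

\section{Proof of Theorems~\ref{depth} and~\ref{profile}}

For $n=3$ we use the planar coordinates fixed before Theorem~\ref{profile}. We write $\theta=|\theta_F|$, $\dep=\dep_F$ and $\xi^\perp=(-\xi_2,\xi_1)$. Let $\gamma$ parametrize $\partial F$ clockwise by arc length. For $s\le t$, let
$$y(s,t)=\tfrac12\big(\gamma(s)+\gamma(t)\big),$$
and let $a(s,t)$ be the area between the arc $\gamma([s,t])$ and its chord.

\begin{proof}[Proof of Theorem~\ref{depth}]
The fields in \eqref{cost} are $w=(\nabla\psi)^\perp$, where $\psi$ is Lipschitz, vanishes outside $F$, and satisfies $y+(\nabla\psi)^\perp\in F$ a.e.\ in $F$. Call such a function admissible. Integrating by parts, $c_F=\theta\sup_\psi\int\psi$.

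Let $\psi$ be admissible and smooth. Since $\det(\gamma'(t),z-\gamma(t))\le0$ for every $z\in F$, at $y=y(s,t)$ we have
$$\partial_t\,\psi(y(s,t))=\tfrac12\det\big(\gamma'(t),w(y)\big)\le\tfrac12\det\big(\gamma'(t),\gamma(t)-y\big)=\tfrac12\,\partial_ta(s,t).$$
By Lemma~\ref{approx}, every admissible $\psi$ therefore satisfies
\begin{equation}\label{path}
\psi(y(s,t))-\psi(y(s,t'))\le\tfrac12\big(a(s,t)-a(s,t')\big)\qquad\text{for }s\le t'\le t .
\end{equation}
If a line rotates about $y\in F^\circ$, the area of the cap changes at the rate $\frac12(\ell_1^2-\ell_2^2)$, where $\ell_1,\ell_2$ are the lengths of the two parts of the chord. So $y$ is the midpoint of the chord of any minimal cap. Hence \eqref{path} with $t'=s$ gives $\psi\le\dep/2$.

Conversely, $\dep/2$ is admissible. Indeed $\dep=\min_{|e|=1}a_e$, where $a_e(y)=|\{z\in F:(z-y)\cdot e\ge0\}|$. So $\dep$ is Lipschitz and vanishes outside $F^\circ$. If $\dep$ is differentiable at $y\in F^\circ$ and $e$ is optimal, then $\nabla\dep=\nabla a_e=-\ell e$, with $\ell$ the length of the chord. Thus the minimal cap is unique, and if its arc is $\gamma([s,t])$, then
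\begin{equation}\label{wstar}
y+\tfrac12(\nabla\dep)^\perp=\gamma(t)\in F .
\end{equation}
This proves the first formula.

Now let $F=-F$. By continuity we may assume that $\partial F$ is smooth with positive curvature. Reparametrize it with period $2\pi$, so that $\gamma(t+\pi)=-\gamma(t)$. Each $y\in F^\circ\setminus\{0\}$ is the midpoint of exactly one chord, because $\partial F$ and its translate $2y-\partial F$ meet in two points. So $y(s,t)$ maps $\{s<t<s+\pi\}$ bijectively onto $F^\circ\setminus\{0\}$, with $s$ taken modulo $2\pi$. Moreover $-y\cdot\nabla\dep=|\det(\gamma(s),\gamma(t))|$. Therefore
$$\int\dep=-\frac12\int y\cdot\nabla\dep=\frac1{16}\int_0^{2\pi}\!\!\int_0^{2\pi}\det\big(\gamma(s),\gamma(t)\big)\det\big(\gamma'(s),\gamma'(t)\big)\,ds\,dt=\frac{|F|^2}8 .$$
In the last step we expanded the product and used $\int\gamma_i\gamma_i'=0$ and $\int\gamma_2\gamma_1'=-\int\gamma_1\gamma_2'=|F|$.
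\end{proof}

\begin{proof}[Proof of Theorem~\ref{profile}]
Let $O\Subset F^\circ$ be open and convex. There is $\delta>0$ such that the construction of Section 3.2 applies, with the same $\zeta$ and the same threshold for $k$, to all $w\in C^\infty_c(O)$ with $|w|\le\delta$. The calibrating field differs from $T_k+W_k$ by at most $Cr_k$. Hence \eqref{divW} and Lemma~\ref{almostmin} give $\int u_k\dv w\,d\sigma\le C$ for all these $w$, that is, $|Du_k|(O)\le C/\delta$. So a subsequence converges in $L^1_{\rm loc}(F^\circ)$, after subtracting constants, to some $u\in BV_{\rm loc}(F^\circ)$.

Apply \eqref{lower} with an arbitrary $w\in\mathcal W(F)$ on $F$, and with almost optimal divergence-free fields on finitely many other facets. By \eqref{limit} we obtain $\int(u\dv w-\omega(w))\,d\sigma\le c_F$. Then \eqref{dual} and Lemma~\ref{approx} show that $\mathscr J(u)=c_F=\min\mathscr J$.

It remains to prove \eqref{steps} for any minimizer when $n=3$. If $\theta=0$, then $\mathscr J(u)=0$ and so $P=0$. Let $\theta>0$. Lemma~\ref{caps} provides an open set $\Omega\subset F^\circ$ of full measure on which the minimal cap is unique and its endpoints $(s,t)$ are locally bi-Lipschitz coordinates. By \eqref{wstar}, the optimal field $w^*=\gamma(t)-y$ is continuous on $\Omega$. Let $w_j$ approximate it as in Lemma~\ref{approx}, and put $\mathbf p=dP/d|P|$. Then
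$$\int_{F^\circ}\Big(\max_{z\in F}\mathbf p\cdot(z-y)-\mathbf p\cdot w_j\Big)\,d|P|=c_F+\int_F\omega(w_j)\,d\sigma\to0 .$$
The integrand is nonnegative. By Fatou's lemma, $\mathbf p$ is an outer normal of $F$ at $\gamma(t)$ at $|P|$-a.e.\ point of $\Omega$.

The measure $J=P^\perp$ satisfies $\dv J=\theta\,dy$ in $F^\circ$. For a.e.\ homothetic copy $O\Subset F^\circ$ of $F^\circ$ with a fixed center, the divergence of $J\llcorner O$ is a finite measure. By Smirnov's theorem \cite{Sm}, $J\llcorner O$ is the sum of a divergence-free part and a superposition of Lipschitz curves, with no cancellation in the mass or in the divergence. The curves have unit tangent $\mathbf p^\perp$ and end on $\partial O$, and their initial points in $O$ have law $\theta\,dy$.

Consider one of these curves while it lies in $\Omega$. At a.e.\ time,
$$0=2\,\mathbf p\cdot\dot y=\mathbf p\cdot\gamma'(s)\,\dot s+\mathbf p\cdot\gamma'(t)\,\dot t ,$$
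where a term is read as zero when its parameter has zero derivative. The last term vanishes, since at a.e.\ time either $\dot t=0$ or $\gamma$ is differentiable at $t$. By Lemma~\ref{caps}, $\mathbf p\cdot\gamma'(s)>0$. So $s$ is constant, and the orientation forces $t$ to decrease. Again by Lemma~\ref{caps}, a curve that starts at $y\in\Omega$ stays in $\Omega$, and thus it follows $\Gamma_y$ until it reaches $\partial O$.

Letting $O\uparrow F^\circ$, we conclude that $|P|\ge\theta\int_F\mathcal H^1\llcorner\Gamma_y\,dy$ in $F^\circ$, and that $\mathbf p=n_y$ along a.e.\ $\Gamma_y$. The contribution of one arc to $\mathscr J$ is
$$\int_s^tn_y\cdot\frac{\gamma(\tau)-\gamma(s)}2\,\frac{d\tau}2=\frac{a(s,t)}2=\frac{\dep(y)}2 .$$
By Theorem~\ref{depth}, the arcs already account for all of $\mathscr J(u)=c_F$. The integrand of $\mathscr J$ is positive in $F^\circ$, so $P$ has no other part. This is \eqref{steps}.
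\end{proof}

Suppose that $F$ is the unit disc and $\theta>0$. After adding a quadratic polynomial to $u$, we may take $\omega=\frac\theta2(y_1dy_2-y_2dy_1)$. By uniqueness $u$ is radial. By \eqref{steps}, its graph is ruled by horizontal lifts of the circles of radius $1/2$ through the origin. This is the hemisphere of Pansu's bubble mentioned in the introduction.

\section{Proof of Theorems~\ref{facet} and~\ref{poly}}

In this section we use only (A), \eqref{blow}, \eqref{min} and the bound $\F_k(E_k)\le C$.

\begin{proof}[Proof of Theorem~\ref{facet}]
Normalize $\mu(x_0)=1$. After a linear change of determinant one, we have coordinates $y=(y',s)$ in which $\alpha_F(x_0)=ds$ and $F=F'\times\{1\}$, with $0$ in the interior of $F'$. The functions $\varphi_k(y)=(\varphi(x_k+r_ky)-\varphi(x_k))/r_k$ converge smoothly to $s$. We straighten the leaves with the maps $y\mapsto(y',\varphi_k(y))$, which converge smoothly to the identity, and we keep the same notation for the sets and the energies. Both \eqref{blow} and \eqref{min} remain valid, the latter for $G\subset\frac32K$.

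The Wulff shape of the new tension $f_k(y,\cdot)$ has a horizontal facet converging to $F$. Its height $h_k(y)$ converges to $1$ in $C^1$. Hence, if $f'$ is the support function of $F'$,
\begin{equation}\label{cusp}
f_k(y,e_n)=h_k(y),\qquad f_k(y,\nu)\ge h_k(y)\nu_n+(1-o(1))f'(\nu').
\end{equation}

Let $s_k\to1$ be the essential supremum of $s$ on $E_k$, and let $E_k^s\subset\R^{n-1}$ be the slice at height $s$. For a.e.\ $t<s_k$, put $G=E_k\cap\{s<t\}$. We apply the divergence theorem to $h_ke_n$ on $E_k\setminus G$. We then use \eqref{cusp}, the coarea formula and the Wulff inequality in $\R^{n-1}$. This gives
$$\F_k(E_k)-\F_k(G)\ge(n-1-o(1))\,|F'|^{\frac1{n-1}}\int_t^{s_k}|E_k^s|^{\frac{n-2}{n-1}}ds-o(1)\int_t^{s_k}|E_k^s|\,ds .$$
For $t$ close to $s_k$, \eqref{min} bounds the left-hand side by $(n-1+\eta)\int_t^{s_k}|E_k^s|\,ds$. Since this integral is positive, for large $k$ we get
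$$\operatorname*{ess\,sup}_{t<s<s_k}|E_k^s|\ge(1-C\eta)|F'| .$$
Let $t\uparrow s_k$. As $\eta$ is arbitrary, the trace $S_k$ of $E_k$ on $\{s=s_k\}$ has area at least $(1-o(1))|F'|$. By \eqref{blow}, $S_k$ lies in an $o(1)$-neighborhood of $F'$. Hence $|F'\setminus S_k|\to0$.

Cover the given compact set by finitely many small cylinders, such that $K$ agrees with $\{s\le1\}$ in the cylinders of triple size. Shift them to height $s_k$ and rescale them to unit size. Then Lemma~\ref{onesided} applies for large $k$, with $Z=h_ke_n$. Its structural hypothesis follows from \eqref{cusp} and $f_k\ge c|\nu|$. Its minimality hypothesis follows from \eqref{min} when $|E_k\Delta G|$ is small, and from $\F_k(E_k)\le C$ otherwise. Its smallness hypothesis follows from \eqref{blow} and $|F'\setminus S_k|\to0$. So $E_k=\{s<s_k\}$ in a fixed neighborhood of the compact set.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{flat}]
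Let $E_k$ be $(\epsilon_k,n+1)$-minimizers with $\epsilon_k\to0$. By \cite[Theorem 5]{FM}, after translations $(1-o(1))K\subset E_k\subset(1+o(1))K$. Comparison with $K$ gives $\F(E_k)\to n|K|$, and the proof of Lemma~\ref{almostmin} gives \eqref{min}. So the previous proof applies with $\varphi$ linear, and the first assertion follows by contradiction. By \cite[Corollary 2]{FM}, rescaled small-mass minimizers are $(\epsilon,n+1)$-minimizers, with $\epsilon$ tending to zero with the mass.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{poly}]
By Lemma~\ref{concentration}, it suffices to consider minimizers that concentrate at some $x_0$. For each facet $F$ of $K$, let $\varphi_{F,k}$ be the rescaled first integral used above, and let $s_{F,k}$ be its essential supremum on $E_k$. Set
$$P_k=\{y\in2K:\varphi_{F,k}(y)<s_{F,k}\text{ for all }F\}\supset E_k .$$
The face of $P_k$ on $\{\varphi_{F,k}=s_{F,k}\}$ lies within distance $o(1)$ of $F$. By \eqref{blow} and Theorem~\ref{facet}, $P_k\setminus E_k$ lies within distance $o(1)$ of the $(n-2)$-skeleton of $K$.

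We construct a field that collapses a neighborhood of each face onto that face. Let $b_S$ be the barycenter of a proper face $S$ of $K$. The cones over the barycentric subdivision of $\partial K$ give a representation $y=\sum_S\lambda_S(y)b_S$. The functions $\lambda_S\ge0$ are continuous and piecewise linear, at most $n$ of them are nonzero at each point, and their sum is $1$ on $\partial K$. For a small fixed $\delta>0$, define near $\partial K$
$$X(y)=\frac{\sum_S(\lambda_S(y)-\delta)_+\,b_S}{\sum_S(\lambda_S(y)-\delta)_+},$$
and extend $X$ to a Lipschitz map with values in $K$. On a facet $F$ we have $\lambda_S=0$ unless $S\subset F$. So $X$ maps a neighborhood of $F$ into $F$.

In each cone, the $n$ active functions $\lambda_S$ are linear coordinates. At a.e.\ point where exactly $j$ of them exceed $\delta$, a direct computation gives
$$\dv X=\frac{j-1}{\sum_S(\lambda_S-\delta)_+}.$$
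Near the $(n-2)$-skeleton we have $\lambda_F<\delta$ for every facet, so $j\le n-1$. Hence $\dv X\le n-\frac32$ there, provided $\delta$ is small.

Let $Z_k(y)=\Phi(x_k+r_ky,X(y))$. By (A), the Lipschitz constant of $Z_k-X$ tends to zero. Moreover $Z_k\cdot\nu\le f(x_k+r_ky,\nu)$ for every $\nu$. Equality holds for the normal of $\partial P_k$, because on each face of $P_k$ the field $Z_k$ belongs to the corresponding facet. Therefore
$$\F_k(P_k)-\F_k(E_k)\le\int_{P_k\setminus E_k}\dv Z_k\le\big(n-\tfrac32+o(1)\big)|P_k\setminus E_k| .$$
By \eqref{min} with $\eta=\frac14$, the left-hand side is at least $(n-\frac54)|P_k\setminus E_k|$. So $E_k=P_k$ for large $k$.
\end{proof}

\appendix
\section{Technical results}

We first discuss minimal caps, with the notation of Section 4. Call a pair $(s,t)$ \emph{regular} if $a(s,t)>0$ and the tangent turns by less than $\pi$ along $\gamma([s,t])$, corners at the two endpoints included. Pairs are taken modulo the period of $\gamma$. Let $\mathcal R$ be the set of regular pairs whose cap is the only minimal cap at $y(s,t)$.

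\begin{lem}\label{caps}
The map $y(s,t)$ is a locally bi-Lipschitz bijection from $\mathcal R$ onto an open set $\Omega\subset F^\circ$ of full measure. If $(s,t)\in\mathcal R$, then every outer normal of $F$ at $\gamma(t)$ has positive scalar product with $\gamma'(s\pm)$. Moreover $(s,t')\in\mathcal R$ whenever $s<t'<t$ and $y(s,t')\in F^\circ$.
\end{lem}

\begin{proof}
Regular pairs form an open set. Near such a pair, the angle from a tangent at $\gamma(s)$ to a tangent at $\gamma(t)$ stays in a compact subset of $(0,\pi)$. This gives the positivity, and it shows that $y$ is locally bi-Lipschitz, hence open. If $(s,t)\in\mathcal R$, then by compactness the minimal caps at points near $y(s,t)$ are close to the given one. Their chords have the midpoint property, so local injectivity makes them unique. Thus $\mathcal R$ and $\Omega$ are open.

We show that $\Omega$ has full measure. The minimal cap is unique wherever $\dep$ is differentiable. The midpoints of chords whose endpoints have opposite outer normals lie on a countable union of rectifiable curves. Every other chord through $F^\circ$ bounds a regular cap on one side. Rotating the chord slightly about its midpoint strictly enlarges that cap: since the tangents at the endpoints converge on the side of the cap, the wedge that is gained strictly contains the reflection of the wedge that is lost. So the cap on the other side is not minimal.

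Finally, let $(s,t)\in\mathcal R$ and let $t'$ be as in the statement. Then $(s,t')$ is regular. By \eqref{path} with $\psi=\dep/2$, we have $\dep(y(s,\tau))=a(s,\tau)$ for all $\tau\in[t',t]$. Suppose that $y=y(s,t')$ has a second minimal cap, with direction $e$ and last endpoint $z\ne\gamma(t')$. Then $a_e(y(s,\tau))\ge a(s,\tau)$ on $[t',t]$, with equality at $t'$. Taking right derivatives gives $\det(\gamma'(t'+),z-\gamma(t'))\ge0$. Hence $[\gamma(t'),z]\subset\partial F$.

The reflection of this segment in $y$ lies in $F$, since its endpoints do. So the area of the cap changes monotonically as the chord rotates from $\gamma(t')$ to $z$. The initial and final areas are equal, and therefore the reflected segment also lies in $\partial F$. Thus $\gamma(s)$ and $\gamma(t')$ have opposite outer normals, which contradicts regularity.
\end{proof}

The second lemma concerns an almost minimizer that lies below a hyperplane parallel to a facet. If it touches most of the hyperplane, then it is exactly flat. Let $B_\rho$ be the ball of radius $\rho$ in $\R^{n-1}$, and let $Q_\rho=B_\rho\times(-\rho,0)$.

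\begin{lem}\label{onesided}
For $n\ge3$ and $\Lambda\ge1$ there is $\delta>0$ with the following property. Let $f(y,\nu)$ be a surface tension and $Z(y)$ a vector field on $B_1\times(-1,1)$. Assume that both are bounded by $\Lambda$ and $\Lambda$-Lipschitz for $|\nu|\le1$, and that
$$f(y,e_n)=Z\cdot e_n,\qquad f(y,\nu)-Z\cdot\nu\ge\Lambda^{-1}|\nu-e_n|\quad\text{for }|\nu|=1 .$$
Let $E\subset\{s<0\}$ satisfy $\F(E)\le\F(G)+\Lambda|E\Delta G|$ whenever $E\Delta G\Subset B_1\times(-1,1)$. Let $N\subset B_1$ be the set where the trace of $\chi_E$ on $\{s=0\}$, taken from below, vanishes. If $\Hn(N)+|Q_1\setminus E|\le\delta$, then $|Q_{1/2}\setminus E|=0$.
\end{lem}

\begin{proof}
By the divergence theorem we may replace $f$ by $f-Z\cdot\nu$, at the price of a larger constant in the minimality condition. Boundary lying in $\{s=0\}$ with normal $e_n$ then costs nothing. Put
$$m(\rho)=|Q_\rho\setminus E|,\qquad A(\rho)=\operatorname{Per}(E;Q_\rho),\qquad\tfrac12\le\rho<1 .$$
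The relative isoperimetric inequality gives $m(\rho)\le CA(\rho)^{n/(n-1)}$.

We first compare $E$ with $E\cup Q_\rho$. For a.e.\ $\rho$ this yields
$$\int_{\partial^*E\cap Q_\rho}|\nu-e_n|\,d\Hn\le C\big(m'(\rho)+m(\rho)\big).$$
The divergence theorem for $e_n$ on $Q_\rho\setminus E$ gives $\int_{\partial^*E\cap Q_\rho}\nu_n\,d\Hn\le\Hn(N\cap B_\rho)$. Adding the two bounds,
\begin{equation}\label{fill}
A(\rho)\le\Hn(N\cap B_\rho)+C\big(m'(\rho)+m(\rho)\big).
\end{equation}
In particular $A(3/4)\le C\delta$.

Next let $\frac12\le\rho<R\le\frac34$. Let $0\le\zeta\le1$ be smooth, equal to $1$ on $B_\rho\times(-\rho,\rho)$ and supported in $B_R\times(-R,R)$, with $|\nabla\zeta|\le C/(R-\rho)$. For small $\tau>0$ we push $E$ upward and truncate it:
$$G=\Psi_\tau(E)\cap\{s<0\},\qquad\Psi_\tau(y)=y+\tau\zeta(y)e_n .$$
The map $\Psi_\tau^{-1}$ sends $\{s<0\}$ into itself, so $|E\Delta G|\le C\tau A(R)$. The boundary of $E$ in $B_\rho\times(-\tau,0)$ disappears. The energy of the remaining boundary in $\{s<0\}$ increases by at most $C\tau A(R)/(R-\rho)$. By minimality and the coarea formula,
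$$\frac1\tau\int_{-\tau}^0\operatorname{Per}(E^s;B_\rho)\,ds\le\frac{CA(R)}{R-\rho}.$$
As $s\uparrow0$ the slices $E^s$ converge to the trace, so $\operatorname{Per}(N;B_\rho)\le CA(R)/(R-\rho)$. Since $N$ is small, the relative isoperimetric inequality in $B_\rho$ gives
\begin{equation}\label{push}
\Hn(N\cap B_\rho)\le C\Big(\frac{A(R)}{R-\rho}\Big)^{\frac{n-1}{n-2}}.
\end{equation}

Given $\frac12\le R'<R\le\frac34$, choose $\rho\in(R',\frac{R'+R}2)$ for which \eqref{fill} holds and $m'(\rho)\le2m(R)/(R-R')$. Since $A(R)\le1$, \eqref{fill} and \eqref{push} imply
$$A(R')\le\frac C{(R-R')^2}\,A(R)^{1+\frac1{n-1}}.$$
We iterate this along the radii $\frac12+2^{-j-2}$, $j\ge0$. If $\delta$ is small, we obtain $A(1/2)=0$, and hence $m(1/2)=0$.
\end{proof}

\end{document}
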